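# How Many Score Statistics Does a Scan Need? Sharp Limits for Detecting Small Clustered Increases in Hawkes Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scan procedure of Zhang, Wang and Xie (2022) monitors a Hawkes network through $L$ fixed linear combinations of score statistics. We determine how far such a procedure can be improved by changing its clusters, weights and stopping rules. We consider small increases of the influence parameters, in the Gaussian limit of the score process and with a large average run length. The monitored edges have an effective size $n\to\infty$, and a bounded number of them enter each node. With one statistic, the best worst-case delay is $n$ times the unrestricted optimum. For $1\ll L\ll n$, the best factor is asymptotic to $n/(2\sqrt L)$. Beyond this range it follows a staircase: for each fixed integer $J\ge1$, it is asymptotic to $\frac12\sqrt{n/J}$ whenever $n^{(J+1)/2}\ll L\ll n^{(J+2)/2}$. We also find the factor for superpolynomial, subexponential $L$, and show that a bounded factor requires exponentially many statistics. For star clusters, in the first two ranges, the best unweighted sub-cluster sums are asymptotically twice as slow as the best weighted ones. For every fixed window scan, the run length and delay in the Hawkes model converge to their Gaussian values as the change becomes small.

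## 1. INTRODUCTION

Multivariate Hawkes processes describe event streams in which activity at one node triggers activity at others. The strength of this effect is recorded in an influence matrix. An anomaly often appears as an increase in several entries of the matrix, in proportions that are not known beforehand.

Sequential change-point detection asks how quickly such an anomaly can be found when the average run length (ARL) to a false alarm must be at least $\gamma$. Without restrictions on the procedure, the classical answer is $\log\gamma$ divided by a Kullback–Leibler rate (Lorden, 1971; Lai, 1998). Chan (2017) treats the case of many data streams.

For Hawkes networks, Li et al. (2017) use a generalized likelihood ratio (GLR), and Wang et al. (2023) develop a CUSUM procedure. More recent work studies detection and localization in space and time (Zhou et al., 2026) and the observation time needed to recover a network (Linkerhägner et al., 2026). Zhang, Wang and Xie (2022), abbreviated ZWX below, avoid estimating the post-change matrix. They add up standardized scores within each of $L$ pre-defined clusters and stop when one sum is large. In their Table 4, this beats the GLR for balanced changes and loses when a single edge changes. A natural remedy is to add sub-clusters or weights. For rectangular signals, a sparse collection of scanning sets is known to suffice (Sharpnack and Arias-Castro, 2016).

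We determine how much this remedy can achieve for small increases in unknown proportions. In the Gaussian limit used by ZWX, we prove a lower bound for every procedure that monitors $L$ linear score statistics separately. When in-degrees are bounded, we match it, including the leading constant, in the ranges given in the abstract. For a star with $R$ edges, one statistic is slower than the optimum by a factor $R$, and $R$ well-chosen statistics reduce this to about $\sqrt R/2$. No choice of $o(R^{3/2})$ statistics does asymptotically better. Among polynomial budgets, further gains occur only at half-integer exponents.

The underlying problem is to cover the nonnegative part of a sphere by $L$ caps. For $L=1$ this is a maximin contrast problem in the sense of Abelson and Tukey (1963). Coverings of the whole sphere by few caps are studied by Bárány and Füredi (1988) and He et al. (2023). The closest results come from robust optimization. Ben-Tal et al. (2020) dominate the nonnegative part of the ball, up to a factor $R^{1/4}$, using the coordinate vectors and their normalized sum, and Thomä et al. (2024) improve the constant. Our designs extend their idea of combining a flat vector with a sparse one. Ben-Tal et al. also show, for a budget polytope, that polynomially many vertices do not improve the order of their bound. To our knowledge, the sharp dependence on $L$, including the staircase, is new even for the orthant. Our proofs use the change-of-measure argument of Lai (1998), Turán's partition construction, and the deletion method of Spencer (1972).

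Section 2 recalls the model, and Section 3 defines the procedures. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2. PRELIMINARIES

Let $N_q$ count the events at node $q\in[M]$, and put
$$X_p(t)=\int_{[0,t)}\exp(-\beta(t-s))\,N_p(ds).$$
Before the change, the conditional intensities are
$$\lambda^0_q(t)=\mu_q+\sum_p\alpha_{p,q}X_p(t).$$
Here $\mu_q>0$, and the matrix $\mathbf A_0=(\alpha_{p,q})$ is nonnegative with spectral radius less than $\beta$.

We use two standard facts (Hawkes and Oakes, 1974; Brémaud and Massoulié, 1996). First, the process is a Poisson cluster process whose cluster sizes have all moments. It has a stationary ergodic version $X^*$, which also has all moments. Second, when such processes are constructed by thinning common Poisson measures, they are monotone in the influence matrix and in the initial state.

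Fix a set $E$ of $R$ monitored edges. It may be one cluster or the union of several. We call $q$ the *target* of the edge $(p,q)$. Let $Q$ be the number of targets, and let $D$ be the largest number of edges of $E$ with a common target. The stars used by ZWX point outward from their centers, so each has $D=1$.

The score vector $S_t\in\mathbb R^E$ and the Fisher information (Ogata, 1978) are
$$S_t^{(p,q)}=\int_0^t\frac{X_p}{\lambda_q^0}\,(dN_q-\lambda_q^0\,ds),\qquad \mathcal I_{(p,q),(p',q')}=\mathbb I\{q=q'\}\,\mathbb E\Big[\frac{X_pX_{p'}}{\lambda_q^0}\Big],$$
where the expectation is under the stationary law. The matrix $\mathcal I$ is positive definite. Indeed, $\sum_pc_pX_p$ jumps by $c_p$ at every event of node $p$, so it vanishes identically only if $c=0$.

For $e\in E$, let $v_e$ be column $e$ of $\mathcal I^{1/2}$, scaled to unit length. Then
$$\langle v_e,v_f\rangle\ge0,\qquad \langle v_e,v_f\rangle=0\ \text{ if $e$ and $f$ have different targets.}\tag{2.1}$$

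## 3. PROBLEM SETUP

Suppose that at time $\tau/\epsilon^2$ the influence matrix becomes $\mathbf A_0+\epsilon\Delta$. The unknown $\Delta\ge0$ is supported on $E$ and normalized by $\Delta^\top\mathcal I\Delta=1$, so that all alternatives carry the same Fisher information. As in ZWX, earlier events cease to excite after the change.

As $\epsilon\to0$, the finite-dimensional distributions of $Y^\epsilon_t=\epsilon\,\mathcal I^{-1/2}S_{t/\epsilon^2}$ converge to those of
$$Y_t=W_t+\theta\,(t-\tau)^+,\qquad \theta=\mathcal I^{1/2}\Delta,\tag{3.1}$$
where $W$ is a standard Brownian motion (Appendix E). The drift ranges over
$$\Theta=\Big\{\theta=\sum_ec_ev_e:\ c_e\ge0,\ \|\theta\|=1\Big\}.$$
For a stopping time $T$ in the model (3.1), the ARL is $\mathbb E_\infty T$, the mean under no change. The worst-case expected detection delay is
$$\mathrm{EDD}(T)=\sup_{\theta\in\Theta}\ \sup_{\tau:\,\mathbb P_\infty(T>\tau)>0}\mathbb E_{\tau,\theta}[T-\tau\mid T>\tau].$$

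An **$L$-chart procedure** has the form $T=\min_{j\le L}T_j$. Here $T_j$ is any stopping time of the scalar process $\langle u_j,Y_t\rangle$, and $u_1,\dots,u_L$ are fixed unit vectors. Each chart may be a moving sum, a CUSUM, a Shiryaev–Roberts rule, or any other rule.

A **window scan** is the special case
$$T=\min\Big\{t\in\{\delta,2\delta,\dots\}:\ |\langle u_j,Y_t-Y_{(t-w_j)^+}\rangle|>b_j\sqrt{w_j}\ \text{ for some }j\le L\Big\},\tag{3.2}$$
where $b_j>0$ and each $w_j$ is a positive multiple of $\delta$. The ZWX procedure with $L$ clusters has this form, because each cluster statistic is a linear function of the score with asymptotic variance one.

## 4. LIMITS OF SCAN SCORE STATISTICS

We first express the optimal delay through a geometric efficiency, which we then evaluate.

### 4.1. Delay and Efficiency

For a finite set $U$ of unit vectors, define
$$\operatorname{eff}(U)=\min_{\theta\in\Theta}\max_{u\in U}\langle u,\theta\rangle^2,\qquad \eta_L=\max_{|U|\le L}\operatorname{eff}(U).$$
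Let $\pi$ be the probability vector on $E$ that minimizes the norm of $\bar v=\sum_e\pi_ev_e$. The **effective size** of $E$ is $n=\|\bar v\|^{-2}$.

**Lemma 4.1.**

(a) *For every $e$, we have $1/n\le\langle\bar v,v_e\rangle\le D/n$, with equality on the left if $\pi_e>0$.*

(b) *Each $\pi_e$ is at most $1/n$, and the total mass of the edges entering any target lies in $[1/n,D/n]$. Hence $Q\le n\le R\le DQ$.*

(c) *For every unit vector $u$, we have $\sum_e\pi_e\langle u,v_e\rangle^2\le1/n$.*

(d) $\eta_1=1/n$.

**Theorem 4.1.** *In the model (3.1), let $\gamma\to\infty$. The network, $E$ and $L$ may vary, provided that $\log(Ln)=o(\log\gamma)$. Then*
$$\inf\{\mathrm{EDD}(T):\ T\text{ is an $L$-chart procedure},\ \mathbb E_\infty T\ge\gamma\}=(1+o(1))\,\frac{2\log\gamma}{\eta_L}.$$
*A window scan with a common window length and a common threshold attains this value.*

**Remark 4.1.** For fixed $E$, the unrestricted optimum is the classical value $(1+o(1))\,2\log\gamma$. Thus $1/\eta_L$ is the factor lost by monitoring $L$ linear statistics separately.

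### 4.2. The Best Efficiency of $L$ Statistics

The next theorem is the main result. We write $a\ll b$ for $a/b\to0$, and $a\sim b$ for $a/b\to1$.

**Theorem 4.2.** *Consider any sequence of networks and edge sets with $n\to\infty$ and $D$ bounded.*

(i) *If $1\ll L\ll n$, then*
$$\eta_L\sim\frac{2\sqrt L}{n}.$$

(ii) *If $J\ge1$ is a fixed integer and $n^{(J+1)/2}\ll L\ll n^{(J+2)/2}$, then*
$$\eta_L\sim2\sqrt{\frac Jn}.$$

(iii) *If $\log n\ll\log L\ll n$, then*
$$\eta_L\sim\sqrt{\frac{8\log L}{n\log(n/\log L)}}.$$

The base rates, the decay rate and the pre-change matrix enter these formulas only through $n$.

**Remark 4.2.** The steps have a combinatorial origin. A change spread over $k$ targets has squared correlation about $k/n$ with the flat direction $\bar v$. It has squared correlation $J/k$ with a sum over $J$ of its edges. Combining the two directions gives $k/n+J/k$, whose minimum over $k$ is $2\sqrt{J/n}$. The scan therefore needs a list of $J$-sets such that every set of about $\sqrt n$ targets contains one of them. This is a Turán system, and its size has order $n^{(J+1)/2}$. Appendix B shows that no other use of weights or signs does better.

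**Remark 4.3.** Since $\eta_L$ is nondecreasing in $L$, part (iii) implies that $\eta_L\to0$ whenever $\log L=o(n)$. With $D$ bounded, a bounded loss therefore requires exponentially many charts.

### 4.3. Unweighted Sub-clusters

Suppose that $D=1$. Then $\mathcal I$ is diagonal, the $v_e$ are the coordinate vectors, and $n=R$. The ZWX statistic of a sub-cluster $G\subseteq E$ has direction $\mathbf 1_G/\sqrt{|G|}$. For $G=E$ its efficiency is $1/R$, which is optimal for one chart by Lemma 4.1(d). Let $\eta_L^{\rm unw}$ be the best efficiency of at most $L$ directions of this form.

**Theorem 4.3.** *If $D=1$ and $R\to\infty$, then $\eta^{\rm unw}_L\sim\eta_L/2$ in cases (i) and (ii) of Theorem 4.2.*

Theorem 4.1 holds for these directions with $\eta_L^{\rm unw}$ in place of $\eta_L$, by the same proof. In these ranges, allowing weights halves the best delay obtainable by choosing clusters.

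### 4.4. Return to the Point Process

**Theorem 4.4.** *Fix a network, an edge set and a window scan $T$. Let $T^\epsilon$ be the same scan applied to $Y^\epsilon$, so that it stops at real time $T^\epsilon/\epsilon^2$. As $\epsilon\to0$, for every fixed $\tau\ge0$ and $\Delta$,*
$$\mathbb E_\infty T^\epsilon\to\mathbb E_\infty T,\qquad \mathbb E_{\tau,\Delta}[T^\epsilon-\tau\mid T^\epsilon>\tau]\to\mathbb E_{\tau,\theta}[T-\tau\mid T>\tau],$$
*where $\theta=\mathcal I^{1/2}\Delta$.*

Theorems 4.1–4.3 therefore describe window scans of the Hawkes process itself, when the limit $\epsilon\to0$ is taken first.

## 5. EXAMPLES

### 5.1. Star Clusters

For $D=1$, add the cluster statistic to each single-edge statistic and standardize:
$$u_e=\frac{R^{-1/2}\mathbf 1+v_e}{\sqrt{2+2R^{-1/2}}},\qquad e\in E.$$
This design corresponds to the constructions of Ben-Tal et al. (2020) and Thomä et al. (2024). Since $\|\theta\|_1\|\theta\|_\infty\ge1$,
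$$\max_e\langle u_e,\theta\rangle^2=\frac{(R^{-1/2}\|\theta\|_1+\|\theta\|_\infty)^2}{2+2R^{-1/2}}\ge\frac{2}{\sqrt R+1}.$$
For a four-edge star, as in ZWX, it raises the worst-case efficiency from $1/4$ to $2/3$. By Theorem 4.2(ii) and monotonicity in $L$, these $R$ statistics are asymptotically as good as any $o(R^{3/2})$ statistics. Table 1 lists other budgets.

**Table 1.** Best asymptotic delay, relative to the unrestricted optimum, for a star with $R\to\infty$ edges.

| $L$ | $1$ | $R^{1/2}$ | $R^{5/4}$ | $R^{7/4}$ | $R^{9/4}$ |
|---|---|---|---|---|---|
| Unweighted | $R$ | $R^{3/4}$ | $\sqrt R$ | $\sqrt{R/2}$ | $\sqrt{R/3}$ |
| Weighted | $R$ | $R^{3/4}/2$ | $\sqrt{R/4}$ | $\sqrt{R/8}$ | $\sqrt{R/12}$ |

### 5.2. Edges with Common Targets

Let $\mathbf A_0=\mathbf 0$, and let all base rates equal $\mu$. By Theorem 4.1 of ZWX, two scores with a common target have correlation $\rho=2\mu/(2\mu+\beta)$. If $d_q$ edges enter target $q$, minimizing $\|\bar v\|^2$ within and then across targets gives
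$$n=\sum_q\frac{d_q}{1+\rho(d_q-1)}.$$
Thus $n$ is close to the number of edges when $\mu/\beta$ is small, and close to the number of targets when $\mu/\beta$ is large.

## 6. CONCLUSION

For small increases and bounded in-degree, we have determined the tradeoff between the number of linear score statistics and the worst-case delay, in the three ranges of Theorem 4.2. Better clusters and weights reduce the loss from order $n$ to order $\sqrt n$, and no polynomial budget improves that order. Going further requires leaving the class, for example by pooling the scores nonlinearly or by estimating the direction of the change.

Three cases are not settled here. When $L$ has exact order $n^{(J+1)/2}$, monotonicity gives the order of $\eta_L$ but not its constant in general. We have also not treated unbounded in-degrees or changes of fixed size.

## Appendix A. Proofs of Lemma 4.1 and Theorem 4.1

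**Proof of Lemma 4.1.** The first-order condition for $\pi$ gives $\langle\bar v,v_e\rangle\ge\|\bar v\|^2=1/n$. Averaging over $\pi$ shows that equality holds on the support of $\pi$. If $e$ has target $q$ and $\pi(q)$ is the mass entering $q$, then (2.1) gives
$$\pi_e\le\langle\bar v,v_e\rangle\le\pi(q).$$
Hence $\pi_e\le1/n$ and $1/n\le\pi(q)\le D/n$. This proves (a) and (b).

For (c), put $y_e=\langle u,v_e\rangle$ and $\sigma^2=\sum_e\pi_ey_e^2=\langle u,\sum_e\pi_ey_ev_e\rangle$. By (2.1) and $y_ey_f\le(y_e^2+y_f^2)/2$,
$$\sigma^4\le\Big\|\sum_e\pi_ey_ev_e\Big\|^2\le\sum_e\pi_ey_e^2\langle\bar v,v_e\rangle=\sigma^2/n.$$

For (d), part (c) shows that every $u$ has $\langle u,v_e\rangle^2\le1/n$ for some $e$. Conversely, let $\bar u=\sqrt n\,\bar v$. For $\theta=\sum_ec_ev_e\in\Theta$, part (a) gives
$$\langle\bar u,\theta\rangle\ge\|c\|_1/\sqrt n,\tag{A.1}$$
and $\|c\|_1\ge1$ by the triangle inequality. ∎

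**Proof of Theorem 4.1.** Fix $\zeta\in(0,1)$.

*Lower bound.* Let $T$ be an $L$-chart procedure with $\mathbb E_\infty T\ge\gamma$. Choose $\theta\in\Theta$ such that $d_j=\langle u_j,\theta\rangle$ satisfies $d_j^2\le\eta_L$ for all $j$. Put $m=2(1-\zeta)\log\gamma/\eta_L$. Since $\eta_L\ge1/n$, we have $m=\gamma^{o(1)}$.

There is a time $\tau\in\{0,m,2m,\dots\}$ with $\mathbb P_\infty(T>\tau)>0$ and
$$\mathbb P_\infty(T\le\tau+m\mid T>\tau)\le m/\gamma.$$
Otherwise, $\mathbb E_\infty T<m\sum_{i\ge0}(1-m/\gamma)^i=\gamma$.

The event $F_j=\{T>\tau,\ T_j\le\tau+m\}$ depends only on the history up to $\tau$ and on the increments of $\langle u_j,Y\rangle$ over $[\tau,\tau+m]$. For these observations, the log-likelihood ratio of $\mathbb P_{\tau,\theta}$ to $\mathbb P_\infty$ is
$$\Lambda_j=d_j\langle u_j,Y_{\tau+m}-Y_\tau\rangle-d_j^2m/2.$$
Under $\mathbb P_{\tau,\theta}$, it is normal and independent of the history up to $\tau$. Its mean is at most $(1-\zeta)\log\gamma$ and its variance is at most $2\log\gamma$. Splitting according to whether $\Lambda_j\le(1-\zeta/2)\log\gamma$ gives
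$$\mathbb P_{\tau,\theta}(F_j\mid T>\tau)\le m\gamma^{-\zeta/2}+\gamma^{-\zeta^2/16}.$$
The sum over $j\le L$ tends to zero. Therefore $\mathrm{EDD}(T)\ge(1-o(1))m$.

*Upper bound.* Use directions attaining $\eta_L$, with
$$b^2=2\log(2L\gamma),\qquad w=(1+\zeta)^2b^2/\eta_L,\qquad\delta=w/\lceil1/\zeta\rceil.$$
Without a change, each update raises an alarm with probability at most $L\exp(-b^2/2)=1/(2\gamma)$. For large $\gamma$, this gives
$$\mathbb E_\infty T\ge\delta\sum_{i\ge0}\Big(1-\frac{i}{2\gamma}\Big)^+\ge\delta\gamma\ge\gamma.$$

After a change, consider consecutive disjoint windows beginning at the first grid point at or after $\tau$. They are independent of each other and of the past. In each window, some standardized statistic has absolute mean at least $\sqrt{w\eta_L}=(1+\zeta)b$. With $\Phi$ the standard normal distribution function, we obtain
$$\mathrm{EDD}(T)\le\delta+w/\Phi(\zeta b).$$
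Let $\gamma\to\infty$ and then $\zeta\to0$. ∎

## Appendix B. Proof of Theorem 4.2: Impossibility

Let $U$ be any set of at most $L$ unit vectors. We construct a change that is poorly correlated with all of them. Write
$$y_{u,e}=|\langle u,v_e\rangle|,\qquad a_u=\sqrt n\sum_e\pi_ey_{u,e}.$$
By Lemma 4.1(c), $0\le a_u\le1$.

**Lemma B.1.** *Let the integer $J\ge1$ and the real number $k>0$ vary with $n$ so that*
$$J/k\to0,\qquad k/n\to0,\qquad L\,(KJ/k)^{J+1}=o(k)\ \text{ for every constant }K.\tag{B.1}$$
*Put $r=k/\sqrt n$, and fix $C\ge1$ and $\zeta\in(0,1)$. Suppose that heights $x_e\in[1/C,C]$ are given on a set $E'\subseteq\operatorname{supp}\pi$, with $\sum_{E'}\pi_ex_e\ge1/C$. For large $n$, there is a set $B\subseteq E'$ of edges with distinct targets such that*
$$\sum_{e\in B}x_e^2\ge(1-\zeta)\,k\sum_{e\in E'}\pi_ex_e,\tag{B.2}$$
*and such that each $u\in U$ has an exceptional set $B_u\subseteq B$ with $|B_u|\le J$ and*
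$$\sum_{e\in B\setminus B_u}x_ey_{u,e}\le(a_u+\zeta)\,r.\tag{B.3}$$

**Proof.** Select each $e\in E'$ independently with probability $p_e=k\pi_e/x_e$. This is possible for large $n$, since $p_e\le Ck/n$. Put $Z_{u,e}=x_ey_{u,e}$. Then
$$\sum_ep_eZ_{u,e}\le a_ur,\qquad \sum_ep_eZ_{u,e}^2\le\sigma^2:=Ck/n.$$
Call $e$ *heavy* for $u$ if $Z_{u,e}>h:=\zeta r/(3J)$, and *light* otherwise.

*Light edges.* Consider a sum of independent variables in $[0,h]$ with total variance at most $\sigma^2$. By the inequality of Bennett (1962), it exceeds its mean by $t$ with probability at most $(3\sigma^2/(th))^{t/h}$. Take $t=\zeta r$. The selected light edges then contribute more than $(a_u+\zeta)r$ with probability at most $(KJ/k)^{3J}$, where $K=9C/\zeta^2$.

Once $KJ/k\le1/2$, we have $k(KJ/k)^J\le KJ2^{1-J}\le K$. Since $3J\ge2J+1$, condition (B.1) gives $L(KJ/k)^{3J}\to0$. So, with probability tending to one, the bound on the light edges holds for all $u\in U$.

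*Heavy edges.* For each $u$, the sum of $p_e$ over its heavy edges is at most $\sigma^2/h^2=KJ^2/k$. Call a set of $J+1$ selected edges *bad* if all its edges are heavy for the same $u$. The expected number of such sets is at most
$$L\,\frac{(KJ^2/k)^{J+1}}{(J+1)!}\le L\,(3KJ/k)^{J+1}=o(k).$$
Also call a pair of selected edges bad if they share a target. The expected number of such pairs is at most $Ck\cdot CDk/n=o(k)$.

*Deletion.* The sum of $x_e^2$ over the selected edges has mean $k\sum_{E'}\pi_ex_e\ge k/C$ and variance at most $C^3k$. Moreover, $k\to\infty$. By the inequalities of Chebyshev and Markov, there is an outcome in which this sum is $1+o(1)$ times its mean, there are $o(k)$ bad sets, and all the light bounds hold.

Delete one edge from each bad set, and let $B$ be what remains. This lowers $\sum x_e^2$ by $o(k)$ and increases none of the light sums. Take $B_u$ to be the edges of $B$ that are heavy for $u$. ∎

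In the rest of this appendix, $\zeta\in(0,1/10)$ is fixed and is sent to zero after $n\to\infty$.

**Case (i).** Take $J=1$ and $k=\sqrt L$. Then (B.1) holds, and $r^2=L/n$. We assign smaller heights to the edges that $U$ watches more closely. Define
$$g_e=\zeta+\max_{u\in U}\frac{|y_{u,e}-a_u/\sqrt n|}{(\sqrt2-a_u)\,r}.$$
By Lemma 4.1(c) and the inequality $(\sqrt2a_u-1)^2\ge0$,
$$\sum_e\pi_e\Big(y_{u,e}-\frac{a_u}{\sqrt n}\Big)^2\le\frac{1-a_u^2}{n}\le\frac{(\sqrt2-a_u)^2}{n}.$$
Bounding the squared maximum by the sum of squares gives $\|g\|_{L^2(\pi)}\le1+\zeta$. For large $L$, we also have $a_u/\sqrt n\le r/\sqrt L\le\zeta(\sqrt2-a_u)r$. Hence
$$y_{u,e}\le g_e(\sqrt2-a_u)\,r.\tag{B.4}$$

Let $E'=\{e\in\operatorname{supp}\pi:g_e\le1/\zeta\}$ and $x_e=1/g_e\in[\zeta,1/\zeta]$. Markov's inequality gives $\pi(E')\ge1-2\zeta$, and the Cauchy–Schwarz inequality gives
$$\sum_{E'}\pi_ex_e\ge\frac{\pi(E')^2}{\sum_e\pi_eg_e}\ge\frac{(1-2\zeta)^2}{1+\zeta}.\tag{B.5}$$

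Apply Lemma B.1 with $C=1/\zeta$, and let $\theta\in\Theta$ be proportional to $\sum_Bx_ev_e$. By (B.3) and (B.4), $\sum_Bx_ey_{u,e}\le(\sqrt2+\zeta)r$ for every $u$. The vectors $v_e$, $e\in B$, are orthonormal, so (B.2) and (B.5) give
$$\max_{u\in U}\langle u,\theta\rangle^2\le(2+O(\zeta))\frac{r^2}{k}=(2+O(\zeta))\frac{\sqrt L}{n}.$$

**Cases (ii) and (iii).** Take $k=\sqrt{Jn}$, so that $r=\sqrt J$. In case (ii), use the given $J$. Then (B.1) follows from $L=o(n^{(J+2)/2})$.

In case (iii), put $J_0=2\log L/\log(n/\log L)$. The assumptions imply
$$J_0\to\infty,\qquad J_0/n\to0,\qquad \tfrac12J_0\log(n/J_0)\sim\log L.\tag{B.6}$$
Take $J=\lceil(1+\zeta)J_0\rceil$. Then $L(KJ/k)^{J+1}=L^{-\zeta+o(1)}$, so (B.1) holds again.

Apply Lemma B.1 with $E'=\operatorname{supp}\pi$ and $x_e=1$, and set $\theta=|B|^{-1/2}\sum_Bv_e$. Fix $u\in U$. Let $s_e\in\{-1,1\}$ be the sign of $\langle u,v_e\rangle$, and put $z=\sum_e\pi_es_ev_e$. By (2.1) and Lemma 4.1(a),
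$$\langle u,kz\rangle=a_ur,\qquad\|z\|^2\le1/n,\qquad|\langle z,v_e\rangle|\le1/n\quad(e\in B).$$
Therefore
$$\sum_{e\in B}y_{u,e}\le\Big\langle u,\ kz+\sum_{e\in B_u}s_ev_e\Big\rangle+\zeta r\le\Big(\frac{k^2}{n}+J+\frac{2kJ}{n}\Big)^{1/2}+\zeta r=(\sqrt2+\zeta+o(1))\sqrt J.$$
Since $|B|\ge(1-\zeta)k$, it follows that $\max_u\langle u,\theta\rangle^2\le(2+O(\zeta))\sqrt{J/n}$. This gives the required upper bound on $\eta_L$ in both cases. ∎

## Appendix C. Proof of Theorem 4.2: Constructions

Throughout, $\theta=\sum_ec_ev_e\in\Theta$ is arbitrary, and $\bar u=\sqrt n\,\bar v$.

**Case (i).** Divide the targets into $L$ groups by assigning each in turn to the group of least current $\pi$-mass. By Lemma 4.1(b), for large $n$ the final masses satisfy
$$0<m_j\le1/L+D/n=(1+o(1))/L.$$
Let $E_j$ be the set of edges entering group $j$, and put
$$f_j=\sqrt{n/m_j}\sum_{e\in E_j}\pi_ev_e,\qquad u_j=\frac{\bar u+f_j}{\|\bar u+f_j\|}.$$
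By (2.1) and Lemma 4.1(a), $\|f_j\|=1$ and $\langle\bar u,f_j\rangle=\sqrt{m_j}=o(1)$. With $C_j=\sum_{E_j}c_e$, we also have $\langle f_j,\theta\rangle\ge C_j/\sqrt{nm_j}$.

Different groups are orthogonal, so $1\le\sum_jC_j^2\le\|c\|_1\max_jC_j$. For a maximizing $j$, (A.1) and the inequality $(a+b)^2\ge4ab$ give
$$\langle u_j,\theta\rangle^2\ge\frac{4}{2+o(1)}\cdot\frac{\|c\|_1C_j}{n\sqrt{m_j}}\ge(2-o(1))\frac{\sqrt L}{n}.$$

The other two cases use the following lemma.

**Lemma C.1.** *Let $1\le J\le m\le Q$ be integers with $J=o(n)$ and $m=o(\sqrt{Jn})$. There is a set $U$ with $\operatorname{eff}(U)\ge(2-o(1))\sqrt{J/n}$ and*
$$|U|\le\frac mJ\Big(\frac{Kn}{m}\Big)^J+\Big(\frac{Kn}{J}\Big)^{\lceil J/4\rceil},\tag{C.1}$$
*where $K$ depends only on $D$.*

**Proof.** Partition the targets into $\lfloor m/J\rfloor$ nearly equal parts. Each part has at most $4QJ/m$ members, and any set of $m$ targets has at least $J$ members in one part. The set $U$ consists of two families.

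1. For each set $F$ of $J$ edges with distinct targets in a common part, include the unit vector proportional to $\bar u+J^{-1/2}\sum_{e\in F}v_e$.
2. Put $J'=\lceil J/4\rceil$. For each set of $J'$ edges with distinct targets, include a $\frac12$-net of the unit sphere in the span of their vectors. Such a net exists with at most $5^{J'}$ points.

The bounds $\binom ab\le(3a/b)^b$, $Q\le n$ and $R\le Dn$ give (C.1).

For a target $q$, let $y_q$ be the largest value of $\langle v_e,\theta\rangle$ over the edges entering $q$, attained at $e_q$. Let $c(q)$ be the sum of $c_e$ over these edges. By (2.1), $c_e\le\langle v_e,\theta\rangle$, so
$$c(q)\le Dy_q,\qquad 1=\sum_ec_e\langle v_e,\theta\rangle\le\sum_qc(q)y_q.$$
Let $H$ consist of the $m$ targets with the largest $y_q$. Put $t=\min_{q\in H}y_q$ and $\omega=32Dm/\sqrt{Jn}=o(1)$.

Suppose first that $\sum_Hc(q)y_q\ge\omega$. Then the $J'$ largest values of $y_q^2$ sum to at least $J'\omega/(Dm)\ge8\sqrt{J/n}$. This sum is the squared norm of the projection of $\theta$ onto the span of the corresponding vectors $v_{e_q}$. Some $u$ in the second family has inner product with $\theta$ at least half that norm. Hence $\langle u,\theta\rangle^2\ge2\sqrt{J/n}$.

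Otherwise, $t\|c\|_1\ge\sum_{q\notin H}c(q)y_q\ge1-\omega$. Choose $J$ targets of $H$ in one part, and let $F$ consist of their edges $e_q$. By Lemma 4.1(a),
$$\Big\|\bar u+J^{-1/2}\sum_{e\in F}v_e\Big\|^2\le2+2D\sqrt{J/n}=2+o(1).$$
The corresponding $u$ in the first family satisfies
$$\langle u,\theta\rangle^2\ge\frac{(\|c\|_1/\sqrt n+\sqrt J\,t)^2}{2+o(1)}\ge\frac{4(1-\omega)}{2+o(1)}\sqrt{\frac Jn}.\qquad∎$$

**Case (ii).** Take $m=\lceil\sqrt n/\psi\rceil$, where $\psi\to\infty$ slowly. Since $\lceil J/4\rceil\le(J+1)/2$, the right side of (C.1) is $O(\psi^{J-1}n^{(J+1)/2})$. This is $o(L)$ if $\psi$ grows slowly enough.

**Case (iii).** Take $J=\lfloor(1-\zeta)J_0\rfloor$ and $m=\lceil\sqrt{Jn}/\log(n/J)\rceil$. By (B.6), Lemma C.1 applies. The two terms in (C.1) are $L^{1-\zeta+o(1)}$ and $L^{(1-\zeta)/2+o(1)}$, so $|U|\le L$ for large $n$. Letting $\zeta\to0$ gives $\eta_L\ge(2-o(1))\sqrt{J_0/n}$.

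Together with Appendix B, this proves Theorem 4.2. ∎

## Appendix D. Proof of Theorem 4.3

Here $\pi$ is uniform and $c=\theta$. Use $J$, $k$ and $r$ from Appendix B. In both cases $\eta_L\sim2k/n$, so we must show that $\eta_L^{\rm unw}\sim k/n$.

*Impossibility.* In case (i), put $g_e=\zeta+\max_uy_{u,e}/r$. Lemma 4.1(c) gives $\|g\|_{L^2(\pi)}\le1+\zeta$. Define $E'$ and $x_e$ from $g$ as in Appendix B, so that (B.5) holds. In case (ii), take $E'=E$ and $x_e=1$.

Apply Lemma B.1. In both cases $\sum_{B_u}x_ey_{u,e}\le r$. This follows from the definition of $g$ in case (i), and from the Cauchy–Schwarz inequality in case (ii).

For $u=\mathbf 1_G/\sqrt{|G|}$, we have $a_u=\sqrt{|G|/n}$. If $|G|\le\zeta^2n$, then $a_u\le\zeta$. If $|G|>\zeta^2n$, then the exceptional edges contribute at most $J/(\zeta^2\sqrt n)=o(r)$. Either way, for large $n$,
$$\sum_{e\in B}x_ey_{u,e}\le(1+2\zeta)r.$$
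Taking $\theta$ proportional to $\sum_Bx_ev_e$ gives $\eta_L^{\rm unw}\le(1+O(\zeta))r^2/k=(1+O(\zeta))k/n$.

*Construction.* In case (i), use $E$ and the $L-1$ parts of a nearly equal partition of $E$. As in Appendix C, for some $j$ the product $\langle\bar u,\theta\rangle\langle f_j,\theta\rangle$ is at least $(1-o(1))\sqrt L/n$. So is the square of the larger factor.

In case (ii), choose $m$ as in Appendix C. Use $E$, all single edges, and all sets $F$ from the first family of Lemma C.1. There are $o(L)$ of these sets. If some $\theta_e^2\ge\sqrt{J/n}$, a single edge suffices. Otherwise the $m$ largest coordinates carry $o(1)$ of $\|\theta\|^2$, so $t\|\theta\|_1\ge1-o(1)$. Choose $F$ among these coordinates. The inner products of $\theta$ with the directions of $E$ and $F$ have product at least $(1-o(1))\sqrt{J/n}$, and we take the larger one. ∎

## Appendix E. Proof of Theorem 4.4

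Let $X'$ be the excitation vector that drives the true intensity,
$$\lambda_q=\mu_q+\sum_p(\alpha_{p,q}+\epsilon\Delta_{p,q})X'_p.$$
Before the change, we take $\Delta=0$ and $X'=X$. At the change, $X'$ is reset to zero. Within either regime, $Z=(X,X')$ is a Markov process, and $X-X'$ decays deterministically at rate $\beta$. Below, $C$ and $\kappa$ denote positive constants that do not depend on small $\epsilon$.

*Step 1: averages.* The mean of $X'$ solves a linear differential equation with the stable matrix $(\mathbf A_0+\epsilon\Delta)^\top-\beta\mathbf I$. Starting from $z$, we therefore have
$$\mathbb E_z\|Z(t)\|_1\le C+C\exp(-\kappa t)\|z\|_1.\tag{E.1}$$

Now let $z$ range over a bounded set. All moments of $Z(t)$ are bounded uniformly in $t$ and small $\epsilon$. Indeed, the part generated by the base rates is dominated by a fixed stationary process, and the initial excitation adds a Poisson number of subcritical clusters.

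Let $X^\circ$ be the pre-change process started empty. Under the thinning coupling, it is dominated by both $X'$ and $X^*$. Comparing their mean equations gives
$$\mathbb E_z\|X'(t)-X^*(t)\|_1\le C(\epsilon+\exp(-\kappa t)).$$
The same bound holds for $X$. Let $f$ be a smooth function whose gradient has polynomial growth on the nonnegative orthant. The Cauchy–Schwarz inequality and the ergodic theorem give
$$\epsilon^2\int_0^{t/\epsilon^2}f(Z(s))\,ds\ \to\ t\,\mathbb Ef(X^*,X^*)\tag{E.2}$$
in probability, uniformly for bounded $z$.

*Step 2: the Gaussian limit.* Decompose the score as
$$S_t^{(p,q)}=\int_0^t\frac{X_p}{\lambda_q^0}(dN_q-\lambda_q\,ds)+\int_0^t\frac{X_p}{\lambda_q^0}(\lambda_q-\lambda_q^0)\,ds.$$
We have $\lambda_q-\lambda^0_q=\epsilon\sum_{p'}\Delta_{p',q}X'_{p'}+O(\exp(-\beta s))$. Evaluate both terms at time $t/\epsilon^2$ and multiply by $\epsilon$. By (E.2), the second term converges to $t(\mathcal I\Delta)_{(p,q)}$.

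The first terms form a martingale whose predictable covariation converges to $t\mathcal I$, again by (E.2). The expected sum of the fourth powers of its jumps is $O(\epsilon^2)$, which implies the Lindeberg condition. Under these two conditions, the martingale converges to a Brownian motion with covariance $\mathcal I$ (Rebolledo, 1980).

This holds along every bounded sequence of initial states. The state at the change is tight by (E.1), so the Markov property gives convergence of the finite-dimensional distributions of $Y^\epsilon$ to those of (3.1). Every statistic in (3.2) has a continuous limiting distribution. Hence $T^\epsilon\to T$ in distribution on the grid, and $\mathbb P(T^\epsilon>\tau)\to\mathbb P(T>\tau)>0$.

*Step 3: uniform integrability.* Consider consecutive blocks of scaled length $w_1$. Start them at the first grid point at or after $\tau$, or at zero if there is no change. Let $F$ be the event that the first chart does not signal at the end of a given block, and put $a=1-\Phi(b_1)$. In the Gaussian limit, $F$ has probability at most $1-2a$.

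For small $\epsilon$, (E.1) gives $\mathbb E_z\|Z_{\rm end}\|_1\le C+\|z\|_1/4$, where $Z_{\rm end}$ is the state at the end of the block. Put $y=a\|z\|_1/(2C)$ and $V(z)=1+y$. Then
$$\mathbb E_z[V(Z_{\rm end});F]\le\mathbb P_z(F)+a/2+y/4.$$
If $y\le4$, Step 2 gives $\mathbb P_z(F)\le1-a$ uniformly for small $\epsilon$. If $y>4$, the right side is at most $V(z)/2$. In both cases,
$$\mathbb E_z[V(Z_{\rm end});F]\le(1-a/2)V(z).$$
By iteration and (E.1), the probability of passing $i$ blocks without an alarm is at most $C(1-a/2)^i$. Thus $T^\epsilon$ is uniformly integrable, and both limits follow. ∎
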